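\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,geometry,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Cr}{\mathbb{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Inference for Panel Quantile Regression When the Individual Effects Change at Unknown Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
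We study panel quantile regression when each individual's intercept, regressor
law and error law may jump together, by any amount, at unobserved dates of its
own. Jumps may occur at deterministic dates that cut the sample into eras of at
least $\ell$ periods. Within eras they follow a hidden Markov chain, with a
general state space and independent of the shocks, that moves with probability
at most $1/\ell$ per period. Suppose that the regressors are bounded and vary
between jumps, the error densities are H\"older of order $s>1$, serial
dependence decays geometrically and $T=O(n)$. We show that the critical time
scale is $\ell=(nT)^{1/(s+1)}$, up to logarithmic factors. Above it, an
estimator that extrapolates rolling-window criteria to zero spacing, without
dating any jump, has a centred normal approximation at the $\sqrt{nT}$ rate,
and clustered standard errors are valid. Below it, no estimator is uniformly
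$\sqrt{nT}$-consistent. Some restriction on the dates is needed: two jumps per
individual at unrestricted dates rule out this rate once $n/T\to\infty$.
Finally, for observations that are independent given a homogeneous chain, the
identified set shrinks to a point as $T\to\infty$ if the switching probability
is at most some $\lambda<1/2$, but need not do so at $\lambda=1/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The fixed-effects quantile regression (FEQR) model of \citet{Koenker04} measures
the effect of covariates on conditional quantiles while giving each of $n$
individuals an intercept of its own. Estimating these intercepts from $T$
periods biases the slope, and the theory therefore asks for long panels. Centred
limits were first obtained with $n/T\to0$ \citep{KGM12,GGV20}. \citet{CW26} and
\citet{AHW26} have recently derived the $T^{-1}$ bias of the unsmoothed
estimator and shown that a jackknife removes it when $n=o(T^3)$ and the
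observations are independent and identically distributed (i.i.d.) over time.
\citet{CW26} also cover stationary dependent panels with $n/T$ bounded.

There is a tension in this programme. A long panel makes the incidental
parameter bias small, but it also makes it hard to believe that the effects are
fixed. Workers change jobs and firms change managers or technologies, each at
its own dates, which the data often do not record. \citet{CW26} meet this
difficulty in their application, where a large jackknife correction appears to
come from a change in the panel rather than from estimating the intercepts. The
first open problem that they list is to allow faster growth of $n$ under serial
dependence, and laws that change over time. Dating the changes first and then
fitting an intercept to each spell does not settle the matter. A jump can be too
small to locate from one individual's data and still cause a bias that dominates
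the standard error of the pooled slope (Remark~\ref{rem:small}).

In this paper, we determine how long the effects must stay fixed for standard
inference to remain possible. A latent state governs the whole joint law of each
individual's regressors and outcome, and only the slope is common. The state may
change arbitrarily between unknown, individual-specific eras of at least $\ell$
periods. Within an era it is a Markov chain that moves with probability at most
$1/\ell$ per period, so that spells can be as short as one period. The state is
independent of the transitory shocks. We place no restriction on the number of
states, the sizes of the jumps or the relation between jumps in the intercept
and jumps in the law of the regressors.

We make two main contributions. The first is an estimator whose error equals
the usual linear term of FEQR, with the regressors centred spell by spell, up to
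$o_p((nT)^{-1/2})$. With bounded regressors that vary within spells, conditional
densities of smoothness $s>1$, geometrically decaying dependence and $T=O(n)$,
this holds whenever
\[
 \ell\geq(nT)^{1/(s+1)}\{\log(nT)\}^{13},
\]
and standard errors clustered by individual are then valid. Thus, to first
order, the unknown dates add neither bias nor variance. For $n=T$ and $s=3$,
every individual may change about $\sqrt T$ times, up to a logarithmic factor.
For $\ell\asymp T$, which includes stationary panels, $n$ may be as large as
$T^s$, again up to a logarithmic factor. Table~\ref{tab:lit} places these
conditions beside earlier ones.

The second contribution is to show that the result cannot be improved by much.
If $\ell$ is smaller than $(nT)^{1/(s+1)}$ by a logarithmic factor, no estimator
attains the $\sqrt{nT}$ rate uniformly (Theorem~\ref{thm:lower}). If the dates
are left unrestricted, two changes per individual destroy that rate as soon as
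$n/T\to\infty$ (Proposition~\ref{prop:dates}). Identification survives much
faster change. For observations that are independent given a homogeneous chain,
it holds in long panels for every bound on the switching probability below one
half, and can fail at one half (Theorem~\ref{thm:half}).

\begin{table}[t]
\centering\small
\caption{Sufficient conditions for centred normal inference on the slope}
\label{tab:lit}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.29\textwidth}>{\raggedright\arraybackslash}p{0.37\textwidth}>{\raggedright\arraybackslash}p{0.28\textwidth}@{}}
\toprule
Result & Law over time & Growth\\
\midrule
\citet{GGV20} & i.i.d. & $n(\log T)^2=o(T)$\\
\citet{AHW26}; \citet{CW26} & i.i.d. & $n=o(T^3)$\\
\citet{CW26} & Stationary, dependent & $n=O(T)$\\
\citet{CGWW26} & i.i.d.\ up to common time effects & $n\asymp T$\\
Corollary~\ref{cor:scale} & Dependent, with hidden individual breaks and switching
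 & $T=O(n)$, $nT\leq\{\ell/\log^{13}(nT)\}^{s+1}$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize The rows concern different estimators, each under its own
regularity conditions.}
\end{table}

The argument turns on the spacing of a rolling window. Consider any bounded
statistic computed from the periods $t,t+g,\ldots,t+(K-1)g$. Summed over $t$,
its mean is a polynomial in $g$ up to a very small error, whatever the dates and
sizes of the jumps. At $g=0$ the window would consist of $K$ independent draws
from a single state. That window is never observed, but its mean can be
recovered by extrapolation. Spacing two corresponds to the interleaved
half-panels that \citet{CW26} find unsuitable for removing the incidental
parameter bias. Here, interleaved subsamples remove the bias from change over
time.

Several ingredients come from earlier work. \citet{MS99} regress lagged squared
differences on the lag to estimate a variance in the presence of jumps in the
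mean, and \citet{HNX23} show that this is exactly unbiased for separated change
points. Theirs is the case of our extrapolation with $K=2$, a quadratic
statistic and no switching. The beta representation of the mean of a rank score
is due to \citet{CW26} and \citet{AHW26}, the latter for general rank weights.
We combine ranks to cancel several moments, as one combines Bernstein
polynomials \citep{Butzer53}. Windows are screened with a cumulative sum of
quantile scores, of the kind used to test for breaks by \citet{Qu08}.

Other treatments of time-varying heterogeneity tie the individuals together
through groups, factors or shared break dates \citep{BM15,CDG21,OW21}, or specify
a latent process with finitely many states \citep{Farcomeni12} or with
injectivity conditions on the observation law \citep{HS12,ABB17}. None of these
restrictions is used here. In return, the slope is identified only from
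variation in the regressors that is faster than the changes in the state.

Section~\ref{sec:model} defines the model and the estimator.
Section~\ref{sec:theory} gives the Gaussian approximation and
Section~\ref{sec:inference} the standard errors. Section~\ref{sec:limits}
contains the lower bounds and the identification result, and
Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\subsection*{Notation}

We write $L=\log(nT)$, $\rho_\tau(v)=v\{\tau-\ind(v\leq0)\}$ and
$\psi(v)=\tau-\ind(v\leq0)$. The Euclidean or spectral norm is $\norm\cdot$, and
$\norm X_2=(\E\norm X^2)^{1/2}$. The standard normal distribution function and
density are $\Phi$ and $\phi$, $q_\tau=\Phi^{-1}(\tau)$, and $d_{\rm K}$ is the
supremum distance between distribution functions. A function has H\"older norm
of order $s$ at most $C$ if its derivatives of orders $0,\ldots,\lceil
s\rceil-1$ are bounded by $C$ and the last of them is H\"older with constant $C$
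and exponent $s-\lceil s\rceil+1\in(0,1]$. The letters $C$ and $c$ stand for
positive constants that depend only on $p$, $\tau$, $s$ and the constants in the
assumptions. The data-generating process may change with $(n,T)$, so all limits
hold uniformly over the processes that satisfy the assumptions.

\section{Model, Estimator and Assumptions}\label{sec:model}

\subsection{Model and Estimator}

We observe $W_{it}=(x_{it}',y_{it})'\in\R^{p+1}$ for $i\leq n$ and $t\leq T$,
with $p$ and $\tau\in(0,1)$ fixed. The model is
\begin{equation}\label{eq:model}
 y_{it}=\alpha_{it}+x_{it}'\beta_0+u_{it},\qquad
 \Prb(u_{it}\leq0\mid x_{it},\zeta_{it})=\tau,
\end{equation}
where the intercept $\alpha_{it}$ is a function of $i$ and of an unobserved state
$\zeta_{it}$. A \emph{spell} is a run of periods with the same state. The
estimator uses a compact parameter set $\mathcal B$, a window size $K$ and a base
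spacing $m$, and is built in three steps.

\emph{The window criterion.} Take $K$ observations $(x_t,y_t)$, $t\leq K$. For
an integer $\kappa$, let $w_t^\kappa(b)$ be one if $y_t-x_t'b$ is among the
$\kappa$ smallest residuals, with ties broken by time order, and zero otherwise.
Put
\[
 \M_\kappa(b)=\min_{\alpha}\frac1K\sum_{t=1}^K\rho_{\kappa/K}(y_t-\alpha-x_t'b),
 \qquad
 S_\kappa(b)=\frac1K\sum_{t=1}^Kx_t\Bigl\{\frac\kappa K-w_t^\kappa(b)\Bigr\}.
\]
The function $\M_\kappa(b)$ is the maximum of
$K^{-1}\sum_t(y_t-x_t'b)(\kappa/K-w_t)$ over $w\in\{0,1\}^K$ with
$\sum_tw_t=\kappa$. It is therefore convex, with subgradient $-S_\kappa(b)$. Let
$q=\lceil s\rceil$ and $\kappa_j=\lfloor K\tau\rfloor+j\lfloor\sqrt K\rfloor$ for
$j=0,\ldots,q$, and let $c_0,\ldots,c_q$ solve
\begin{equation}\label{eq:weights}
 \sum_{j=0}^qc_j\frac{\kappa_j(\kappa_j+1)\cdots(\kappa_j+r-1)}
 {K(K+1)\cdots(K+r-1)}=\tau^r,\qquad r=0,\ldots,q,
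\end{equation}
where empty products equal one. The window criterion is
$\M=\sum_jc_j\M_{\kappa_j}$, and its score is $S=\sum_jc_jS_{\kappa_j}$.

\emph{The screen.} With $\mathcal B_K=\mathcal B\cap K^{-1/2}\mathbb Z^p$, let
\[
 A=\ind\Bigl[\max_{b\in\mathcal B_K}\max_{j\leq K}
 \Bigl|\sum_{t\leq j}\Bigl\{w_t^{\kappa_0}(b)-\frac{\kappa_0}K\Bigr\}\Bigr|
 \leq L\sqrt K\Bigr].
\]
This indicator discards windows that contain an evident jump. It does not depend
on the slope at which the criterion is evaluated.

\emph{Extrapolation to zero spacing.} Let $k=\lceil L\rceil+1$, $H=k^2mK$ and
\[
 \pi_a=2(-1)^{a+1}\binom{2k}{k+a}\Big/\binom{2k}k,\qquad a=1,\ldots,k.
\]
These are the Richardson weights for the nodes $1,4,\ldots,k^2$. A difference of
order $2k$ annihilates polynomials of lower degree, and
$\binom{2k}k\geq4^k/(2\sqrt k)$. Hence, for every polynomial $\mathsf p$ of
degree less than $k$,
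\begin{equation}\label{eq:pi}
 \sum_{a=1}^k\pi_a\mathsf p(a^2m)=\mathsf p(0),\qquad\text{and}\qquad
 \sum_{a=1}^k|\pi_a|\leq2\sqrt k.
\end{equation}
Let $\M_{ita}$, $S_{ita}$ and $A_{ita}$ be computed from the observations of
individual $i$ in the periods $t+ja^2m$, $j=0,\ldots,K-1$. Define
\[
 \Cr_i(b)=\frac1T\sum_{t=1}^{T-H}\sum_{a=1}^k\pi_aA_{ita}\M_{ita}(b),\qquad
 \Psi_i(b)=\frac1T\sum_{t=1}^{T-H}\sum_{a=1}^k\pi_aA_{ita}S_{ita}(b),
\]
and
\begin{equation}\label{eq:estimator}
 \wh\beta\in\arg\min_{b\in\mathcal B}\Cr(b),\qquad \Cr=\frac1n\sum_{i=1}^n\Cr_i.
\end{equation}
The criterion is a difference of two convex, piecewise linear functions of $p$
variables. The results apply to every measurable global minimiser.

\subsection{Assumptions}

Let $(\eta_{it})_{t\in\mathbb Z}$ be i.i.d.\ innovations and
$\mathcal F_{it}=(\ldots,\eta_{i,t-1},\eta_{it})$. Let $\mathcal F_{it}^{(h)}$ be
$\mathcal F_{it}$ with the innovations dated $t-h$ and earlier replaced by
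independent copies.

\begin{assumption}[Sampling]\label{ass:sampling}
Individuals are independent. For each $i$, the states $\zeta_{it}$ take values in
a standard Borel space, the state path is independent of the innovations, and
$W_{it}=\mathcal W_{it}(\zeta_{it},\mathcal F_{it})$ for measurable maps
$\mathcal W_{it}$. For each state $\sigma$, the law $P_i^\sigma$ of
$\mathcal W_{it}(\sigma,\mathcal F_{it})$ does not depend on $t$. For a common
function $\Theta$ and all $i$, $t$, $\sigma$ and $h\geq1$,
\[
 \E\min\bigl\{1,\norm{\mathcal W_{it}(\sigma,\mathcal F_{it})
 -\mathcal W_{it}(\sigma,\mathcal F_{it}^{(h)})}\bigr\}\leq\Theta(h).
\]
\end{assumption}

Fix $s>1$ and positive constants $M$, $C_f$, $c_f$ and $\epsilon_0$. Let
$\mathcal P(\beta)$ be the set of laws $P$ of $(x,y)$ with $\norm x\leq M$ for
which there is a number $\alpha_P$ such that $u=y-\alpha_P-x'\beta$ satisfies the
following conditions. First, $P(u\leq0\mid x)=\tau$. Second, $u$ has a conditional
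density $f(\cdot\mid x)\leq C_f$ whose H\"older norm of order $s$ on
$(-\epsilon_0,\epsilon_0)$ is at most $C_f$. Third, $\E f(0\mid x)\geq c_f$.

\begin{assumption}[Regressors and error densities]\label{ass:density}
$P_i^\sigma\in\mathcal P(\beta_0)$ for every $i$ and $\sigma$.
\end{assumption}

\begin{assumption}[Changes of state]\label{ass:change}
For some $\ell\in[2,T]$ and each $i$, the periods $1,\ldots,T$ are divided into
non-random intervals, called \emph{eras}, of length at least $\ell$. The process
$(\zeta_{it})_t$ is a Markov chain. Within each era it has a single transition
kernel $Q$, with $Q(\sigma,\{\sigma\})\geq1-1/\ell$ for all $\sigma$. The initial
law and the transitions between eras are unrestricted. Eras and kernels are
unknown and may differ across individuals, and kernels may differ across eras.
\end{assumption}

For $P\in\mathcal P(\beta_0)$, put
\[
 \gamma_P=\frac{\E\{f(0\mid x)x\}}{\E f(0\mid x)},\qquad
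 \Gamma_P=\E\{f(0\mid x)(x-\gamma_P)(x-\gamma_P)'\}.
\]
Write $P_{it}=P_i^{\zeta_{it}}$, so that \eqref{eq:model} holds with
$\alpha_{it}=\alpha_{P_{it}}$. Let $\xi_{it}=(x_{it}-\gamma_{P_{it}})\psi(u_{it})$
and $U_i=\sum_{t=1}^T\xi_{it}$, and define
\[
 \Gamma_n=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\E\Gamma_{P_{it}},\qquad
 \Lambda_n=\frac1{nT}\sum_{i=1}^n\Var(U_i),\qquad
 \Omega_n=\Gamma_n^{-1}\Lambda_n\Gamma_n^{-1}.
\]

\begin{assumption}[Non-degeneracy]\label{ass:nondeg}
The eigenvalues of $\Gamma_n$ and $\Lambda_n$ lie in a fixed compact subset of
$(0,\infty)$. The compact set $\mathcal B$ is fixed and contains a ball of fixed
radius around $\beta_0$.
\end{assumption}

\begin{assumption}[Panel growth and tuning]\label{ass:growth}
$n,T\to\infty$ with $T=O(n)$, $\Theta(m)\leq(nT)^{-2p-8}$ eventually, and
\[
 nT=o(K^{s+1}),\qquad m^2L^7=o(K),\qquad m^2L^7K=o(\ell).
\]
\end{assumption}

Assumption~\ref{ass:sampling} is a version, with a latent state, of the causal
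framework of \citet{Wu05} used by \citet{CW26}. The dependence may change
arbitrarily over time, regressors may respond to past errors, and the outcome
needs no moments. Two things are excluded. Transitory shocks cannot trigger a
change of state. Also, the one-period law adjusts at once to a new state, which
in general rules out a lagged outcome as a regressor when the intercept jumps.

The density conditions (H$_\eta$), (I) and (II) of \citet{CW26} correspond to
Assumption~\ref{ass:density} with $s=1+\eta$, $2$ and $3$.
Assumption~\ref{ass:change} contains two leading cases. If every $Q$ is the
identity, it describes individual-specific structural breaks at least $\ell$
periods from each other and from the ends of the sample. If there is one era, it
describes a hidden Markov model, in which a spell may have any length and a new
state may be drawn from a continuum at every switch. Since $\Gamma_P$ is computed
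within a state, Assumption~\ref{ass:nondeg} requires the regressors to vary
within spells, although only on average over the panel.

\section{Asymptotic Theory}\label{sec:theory}

We first state the main result and its explicit form under geometric decay, and
then the extrapolation bound on which it rests.

\begin{theorem}[Gaussian approximation under hidden changes]\label{thm:main}
Under Assumptions~\ref{ass:sampling}--\ref{ass:growth}, every measurable
minimiser in \eqref{eq:estimator} satisfies
\begin{equation}\label{eq:expansion}
 \wh\beta-\beta_0=\Gamma_n^{-1}\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T
 (x_{it}-\gamma_{P_{it}})\psi(u_{it})+o_p\bigl((nT)^{-1/2}\bigr)
\end{equation}
and $d_{\rm K}\{\sqrt{nT}(\wh\beta-\beta_0),N(0,\Omega_n)\}\to0$.
\end{theorem}

The linear term in \eqref{eq:expansion} uses the true error and the true
density-weighted regressor mean of every spell, although the estimator does not
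know where any spell begins.

\begin{corollary}[A sufficient time scale]\label{cor:scale}
Suppose that Assumptions~\ref{ass:sampling}--\ref{ass:nondeg} hold with
$\Theta(h)\leq C\varrho^h$ for a fixed $\varrho<1$, and that $n,T\to\infty$ with
$T=O(n)$. Take $m=\lceil L^2\rceil$ and $K=\lceil L(nT)^{1/(s+1)}\rceil$. If
$\ell\geq L^{13}(nT)^{1/(s+1)}$, then Assumption~\ref{ass:growth} holds, and so
do the conclusions of Theorem~\ref{thm:main}.
\end{corollary}

These choices use $s$, but neither $\ell$ nor $\varrho$. We have not tried to
minimise the power of $L$.

The next result involves only the states and is not specific to quantile
regression. Fix an individual and drop the index $i$. A \emph{block} is either the
set of the last $H$ periods of an era other than the final one, or a single period
of $\{1,\ldots,T-H\}$ that belongs to no such set. If $H\leq\ell$, the blocks
partition $\{1,\ldots,T-H\}$.

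\begin{proposition}[Extrapolation to zero spacing]\label{prop:extra}
Let Assumption~\ref{ass:change} hold with $4H\leq\ell$. Let $\mu$ be a measurable
function of $K$ states with $|\mu|\leq1$, and put
$\mu_t(g)=\mu(\zeta_t,\zeta_{t+g},\ldots,\zeta_{t+(K-1)g})$. For every block
$\mathcal T$ with first period $t_0$,
\[
 \Bigl|\E\Bigl[\sum_{t\in\mathcal T}\Bigl\{\sum_{a=1}^k\pi_a\mu_t(a^2m)-\mu_t(0)\Bigr\}
 \Bigm|\zeta_1,\ldots,\zeta_{t_0}\Bigr]\Bigr|
 \leq9\sqrt k\,|\mathcal T|\Bigl(\frac{4H}\ell\Bigr)^{k-1}.
\]
\end{proposition}

\begin{remark}[Small jumps]\label{rem:small}
Let $\tau=1/2$ and $\beta_0=0$, and let $\zeta_{it}=\pm1$ alternate over an even
number of eras of length $\ell$. Put $x_{it}=\Delta\zeta_{it}+v_{it}$ and
$y_{it}=\Delta\zeta_{it}+\varepsilon_{it}$, with $v_{it}$ bounded and centred and
$\varepsilon_{it}$ an independent standard normal variable. The pooled median of
the outcome is zero, and the population FEQR score at the true slope is
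$\Delta\{\Phi(\Delta)-1/2\}$. It does not vanish for fixed $\Delta\neq0$. For
$\Delta=\ell^{-1/2}$, a jump is only of the order of the standard error of an
era's median, yet the score is of order $1/\ell$. Near the time scale of
Corollary~\ref{cor:scale}, this is much larger than $(nT)^{-1/2}$. Such jumps are
dealt with by the extrapolation, not by the screen. \hfill$\lozenge$
\end{remark}

\begin{remark}[Outline of the argument]\label{rem:outline}
Each part of the estimator controls one source of error. Spacings of at least $m$
make the observations in a window almost independent given the states, so that
serial dependence causes no bias. Averaging over all starting periods recovers the
information lost by this thinning. Proposition~\ref{prop:extra} then reduces the
mean of the score to that for i.i.d.\ windows, with an error smaller than any power
of $(nT)^{-1}$. For such windows, \eqref{eq:weights} leaves a bias of order
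$K^{-(s+1)/2}$.

Extrapolation cancels large random jumps only on average. Without the screen, a
window that contains one could have a score of order one instead of $K^{-1/2}$.
The screen reduces this to order $LK^{-1/2}$, which lets the window be nearly as
long as $\ell$. It causes no pre-test bias, because Proposition~\ref{prop:extra}
applies to the screened statistic itself and an i.i.d.\ window is almost never
discarded. \hfill$\lozenge$
\end{remark}

\begin{remark}[Comparison with the stationary theory]
If the state never changes and the panel is stationary, one may take $\ell=T$, and
the linear term in \eqref{eq:expansion} is that of \citet{CW26}.
Corollary~\ref{cor:scale} then allows $n\leq T^s/L^{13(s+1)}$ under geometric
decay, in place of $n=O(T)$. It needs neither their condition on joint densities
over time nor their local condition on counts of errors. The statement concerns
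\eqref{eq:estimator}, however, and says nothing about FEQR or its split-panel
jackknife in this range. \hfill$\lozenge$
\end{remark}

\section{Inference}\label{sec:inference}

The usual covariance estimators require fitted intercepts, which are not available
here. Both matrices can instead be read from the criterion. With $e_j$ the $j$th
unit vector and $h>0$, let $\wh\Gamma_n$ have entries
\[
 \frac{\Cr(\wh\beta+he_j+he_l)-\Cr(\wh\beta+he_j-he_l)
 -\Cr(\wh\beta-he_j+he_l)+\Cr(\wh\beta-he_j-he_l)}{4h^2},
\]
and put
\[
 \wh\Lambda_n=\frac Tn\sum_{i=1}^n\Psi_i(\wh\beta)\Psi_i(\wh\beta)',\qquad
 \wh\Omega_n=\wh\Gamma_n^{-1}\wh\Lambda_n\wh\Gamma_n^{-1},
\]
with an arbitrary value if $\wh\Gamma_n$ is singular.

\begin{proposition}[Clustered covariance estimation]\label{prop:cov}
Let Assumptions~\ref{ass:sampling}--\ref{ass:growth} hold, and let $h\to0$ with
$h\geq(nT)^{-1/2}$. Then $\norm{\wh\Omega_n-\Omega_n}\to_p0$. For fixed $v\neq0$
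and $\delta\in(0,1)$, the interval
\[
 v'\wh\beta\pm\Phi^{-1}(1-\delta/2)\{v'\wh\Omega_nv/(nT)\}^{1/2}
\]
covers $v'\beta_0$ with probability tending to $1-\delta$.
\end{proposition}

\section{Limits to Inference}\label{sec:limits}

In this section, the observations are independent over time given the states. The
constructed models have $p=1$ and $\mathcal B=[-1,1]$, and their constants in
Assumptions~\ref{ass:density} and~\ref{ass:nondeg} depend only on $\tau$ and $s$.

\subsection{The Time Scale and the Dates}

\begin{theorem}[A necessary time scale]\label{thm:lower}
Let $n,T\to\infty$, $2\leq\ell\leq T$ and $\delta=(12\ell L^2)^{-(s+1)/2}$. There
are two sequences of stationary models with a single era that satisfy
Assumptions~\ref{ass:sampling}--\ref{ass:nondeg}, have slopes $\delta$ and
$-\delta$, and give laws of the panel whose total variation distance tends to
zero. Consequently, if $\ell=o\{(nT)^{1/(s+1)}/L^2\}$, no estimator is
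$\sqrt{nT}$-consistent along both sequences.
\end{theorem}

With Corollary~\ref{cor:scale}, this determines the critical value of $\ell$ up to
a power of $L$. In the construction, the state is redrawn at random dates, and the
bound continues to hold when these dates are revealed. The obstacle at the critical
scale is therefore the shortness of the spells rather than ignorance of their
dates. This is no longer so without Assumption~\ref{ass:change}.

\begin{proposition}[Unrestricted dates]\label{prop:dates}
There is $c>0$ with the following property. For all $n\geq1$, $T\geq2$ and every
estimator $\check\beta$, there is a model satisfying
Assumptions~\ref{ass:sampling}, \ref{ass:density} and~\ref{ass:nondeg}, with
non-random state paths that change at most twice per individual, in which
\[
 \Prb\bigl\{|\check\beta-\beta_0|\geq c\min(T^{-1},n^{-1/4}T^{-1/2})\bigr\}\geq1/3.
\]
In particular, uniform $\sqrt{nT}$-consistency over these models is impossible
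when $n/T\to\infty$.
\end{proposition}

\subsection{Frequent Switching}

Now let the switching probability stay fixed as $T$ grows, and suppose that the law
of one individual's $T$ observations is known, as it would be from an infinite
cross-section. Let $\mathcal M(\lambda)$ be the class of models for one individual
in which $\beta_0\in\mathcal B$, Assumption~\ref{ass:density} holds, the states
form a homogeneous Markov chain with $Q(\sigma,\{\sigma\})\geq1-\lambda$ for all
$\sigma$, and the smallest eigenvalue of $\E\Gamma_{P_{i1}}$ is at least a fixed
positive constant.

\begin{theorem}[The threshold one half]\label{thm:half}
(i) Let $\lambda<1/2$ and $T\geq2$. If two models in $\mathcal M(\lambda)$ give
the same law to $(W_{i1},\ldots,W_{iT})$, their slopes differ by at most
$C_\lambda(\log T/T)^{(s+1)/2}$, where $C_\lambda$ does not depend on $T$.

(ii) There are two models in $\mathcal M(1/2)$ with different slopes that give the
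same law to $(W_{i1},\ldots,W_{iT})$ for every $T$.
\end{theorem}

Thus the identified set shrinks at a polynomial rate even when the mean spell lasts
little more than two periods.

\section{Conclusion}\label{sec:conclusion}

Standard inference on the slope of a panel quantile regression does not require
the individual effects to be fixed over the sample. Under exogenous breaks and
Markov switching, and the regularity conditions of Corollary~\ref{cor:scale}, it
requires them to persist for about $(nT)^{1/(s+1)}$ periods. This order is both
sufficient and necessary up to logarithmic factors, and the dates of the changes
need not be estimated.

Three questions remain. The first is whether changes triggered by past shocks, or
followed by gradual adjustment, can be allowed. The second concerns effects that
drift in every period, for which the critical scale may differ. The third is
practical. Our tuning is chosen for the proofs and is conservative, and we have not
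studied the finite-sample behaviour of the estimator or a data-driven choice of
$K$.

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:theory}}

Throughout, $d=b-\beta_0$, and $n$, $T$ and $K$ are large. In particular,
$2\leq\kappa_j\leq K-2$ and, under Assumption~\ref{ass:growth}, $4H\leq\ell$. The
cases $r=0,1$ of \eqref{eq:weights} read $\sum_jc_j=1$ and
$\sum_jc_j\kappa_j/K=\tau$, so that
\begin{equation}\label{eq:S}
 S(b)=\frac1K\sum_{t=1}^Kx_t\Bigl\{\tau-\sum_jc_jw_t^{\kappa_j}(b)\Bigr\}.
\end{equation}
We use repeatedly that the increment of a convex function along a segment is the
integral of any selection of its subgradients.

\subsection{Rank Scores in a Single Window}

For $P\in\mathcal P(\beta_0)$, let $F_b$ be the distribution function of $u-x'd$.
Then $V=F_b(u-x'd)$ is uniform. Define
\[
 G(v;b)=\E\{x\ind(V\leq v)\},\quad S^P(b)=\tau\E x-G(\tau;b),\quad
 \M^P(b)=-\int_0^1d'S^P(\beta_0+rd)\,dr.
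\]
Identity \eqref{eq:beta} and the proof of part (iv) below follow \citet{CW26}.

\begin{lemma}[Homogeneous windows]\label{lem:clean}
Let $W_1,\ldots,W_K$ be i.i.d.\ with law $P\in\mathcal P(\beta_0)$, and put
$\xi_t=(x_t-\gamma_P)\psi(u_t)$. There is $\delta_1>0$, not depending on $P$, such
that:
\begin{enumerate}[label=(\roman*)]
\item \eqref{eq:weights} has a unique solution, and $\sum_j|c_j|\leq C$;
\item $\norm{\E S(b)-S^P(b)}$ is at most $CK^{-1/2}$ for all $b$, and at most
$CK^{-(s+1)/2}$ for $\norm d\leq\delta_1$;
\item $\M^P$ is convex with subgradient $-S^P$, and
$\norm{S^P(b)+\Gamma_Pd}\leq C\norm d^2$ for $\norm d\leq\delta_1$;
\item $\E\norm{S(\beta_0)-K^{-1}\sum_t\xi_t}^2\leq CK^{-3/2}$;
\item $\Prb(A=0)\leq CK^{1+p/2}e^{-2L^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $B_j\sim\operatorname{Beta}(\kappa_j,K-\kappa_j)$, the law of the
$\kappa_j$th smallest of $K-1$ independent uniform variables. The fraction in
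\eqref{eq:weights} is $\E B_j^r$, so the system is equivalent to
\begin{equation}\label{eq:moments}
 \sum_jc_j\E\{\sqrt K(B_j-\tau)\}^r=\ind(r=0),\qquad r=0,\ldots,q.
\end{equation}
The variable $\sqrt K(B_j-\tau)$ converges in law to $N\{j,\tau(1-\tau)\}$.
Hoeffding's inequality for binomial counts bounds each of its absolute moments
uniformly in $K$, so the moments converge. The $r$th limiting moment is a monic
polynomial of degree $r$ in $j$. The matrix of \eqref{eq:moments} thus converges
to the product of a unit triangular matrix and a Vandermonde matrix, which is
invertible.

(ii) Given $x_1$ and $V_1=v$, the weight $w_1^{\kappa_j}(b)$ is one when the
$\kappa_j$th smallest of $V_2,\ldots,V_K$ exceeds $v$. Since
$\E B_j=\kappa_j/K$, Fubini's theorem gives
\begin{equation}\label{eq:beta}
 \E S_{\kappa_j}(b)=\E\{B_j\E x-G(B_j;b)\}.
\end{equation}
The function $G(\cdot;b)$ is $M$-Lipschitz, which proves the first bound. Let
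$F(\cdot\mid x)$ be the conditional distribution function of $u$. For small
$\delta_1$ and $\norm d\leq\delta_1$, the functions $F_b(v)=\E F(v+x'd\mid x)$ and
$v\mapsto\E\{xF(v+x'd\mid x)\}$ have bounded H\"older norms of order $s+1$ on a
fixed interval around zero. On this interval $F_b'\geq c_f/2$, and its image under
$F_b$ contains a fixed neighbourhood of $\tau$. There, $G(\cdot;b)$ is the second
function composed with $F_b^{-1}$, and so has bounded H\"older norm of order
$s+1$. It therefore differs from its Taylor polynomial of degree $q$ at $\tau$ by
at most $C|v-\tau|^{s+1}$. By boundedness, this holds on all of $[0,1]$. Now
\eqref{eq:moments}, \eqref{eq:beta} and $\E|B_j-\tau|^{s+1}\leq CK^{-(s+1)/2}$
give the second bound.

(iii) The function $\E\{\M_{\kappa_0}(b)-\M_{\kappa_0}(\beta_0)\}$ is convex, with
subgradient $-\E S_{\kappa_0}(b)$. By \eqref{eq:beta}, $\E S_{\kappa_0}$ tends to
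$S^P$ uniformly as $K\to\infty$. The function therefore tends to $\M^P$, and the
subgradient inequality passes to the limit. Next,
$F(v\mid x)=\tau+f(0\mid x)v+O(v^2)$ shows that the $\tau$-quantile of $u-x'd$ is
$-\gamma_P'd+O(\norm d^2)$. Substitution gives
\[
 S^P(b)=-\E\{f(0\mid x)x(x-\gamma_P)'\}d+O(\norm d^2)=-\Gamma_Pd+O(\norm d^2).
\]

(iv) The weights $w_t^\kappa$ sum to $\kappa$, so $x_t$ may be replaced by
$x_t-\gamma_P$ in \eqref{eq:S}. With $V_t$ computed at $\beta_0$, the difference
in (iv) is $-\sum_jc_jZ_j$, where
\[
 Z_j=\frac1K\sum_t(x_t-\gamma_P)\{w_t^{\kappa_j}(\beta_0)-\ind(V_t\leq\tau)\}.
\]
The term in braces is non-zero for $N_j=|\kappa_j-\sum_t\ind(V_t\leq\tau)|$
indices, all of which have $|V_t-\tau|\leq|V_{(\kappa_j)}-\tau|$. Given
$V_1,\ldots,V_K$, the regressors are independent. Moreover,
$\norm{\E(x_t\mid V_t=v)-\gamma_P}\leq C|v-\tau|$, because this bounded
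conditional mean is $\partial_vG(v;\beta_0)$, which is Lipschitz near $\tau$ and
equals $\gamma_P$ there. Splitting the second moment into a conditional variance
and a squared conditional mean gives
\[
 \E\norm{Z_j}^2\leq CK^{-2}\bigl[\E N_j+\E\{N_j^2(V_{(\kappa_j)}-\tau)^2\}\bigr]
 \leq CK^{-3/2},
\]
since $\E N_j^4\leq CK^2$ and $\E(V_{(\kappa_j)}-\tau)^4\leq CK^{-2}$.

(v) For fixed $b$, the set $\{t:w_t^{\kappa_0}(b)=1\}$ is a uniformly distributed
subset of size $\kappa_0$. By the inequality of \citet{Hoeffding63} for sampling
without replacement, the $j$th centred partial sum exceeds $L\sqrt K$ in absolute
value with probability at most $2\exp(-2L^2K/j)\leq2e^{-2L^2}$. There are $K$
values of $j$ and at most $CK^{p/2}$ grid points.
\end{proof}

\begin{lemma}[Heterogeneous windows]\label{lem:dirty}
Let $W_1,\ldots,W_K$ be independent with laws $P_t\in\mathcal P(\beta_0)$, and put
$\xi_t=(x_t-\gamma_{P_t})\psi(u_t)$.
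\begin{enumerate}[label=(\roman*)]
\item For $2\leq\kappa\leq K-2$, the number $N$ of indices with
$w_t^\kappa(b)\neq w_t^\kappa(\bar b)$ satisfies $\E N\leq CK\norm{b-\bar b}$ and
$\E N^2\leq C(K\norm{b-\bar b}+K^2\norm{b-\bar b}^2)$.
\item If $\mathcal B$ is as in Assumption~\ref{ass:nondeg} and the sequence
$P_1,\ldots,P_K$ changes at most $J\geq1$ times, then
$\E\norm{AS(\beta_0)-K^{-1}\sum_t\xi_t}^2\leq CJ^2L^2/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $R_t=y_t-x_t'b$ and $\Delta=2M\norm{b-\bar b}$. The $R_t$ are independent,
with densities bounded by $C_f$. As the slope moves from $b$ to $\bar b$, $N/2$
indices leave the set of the $\kappa$ smallest residuals and $N/2$ enter it. If $t$
leaves and $t'$ enters, then $R_t\leq R_{(\kappa)}\leq R_{(\kappa+1)}\leq
R_{t'}\leq R_t+\Delta$. Hence, if $N>0$, these $N$ residuals lie in an interval of
length $\Delta$ that contains $R_{(\kappa)}$ and $R_{(\kappa+1)}$. If $N\geq4$, it
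also contains $R_{(\kappa+2)}$.

It follows that each of the $N$ residuals is within $\Delta$ of the $\kappa$th
smallest of the other $K-1$. By independence, $\E N\leq2C_fK\Delta$. If $N\geq4$,
both members of any pair among them are within $\Delta$ of the $\kappa$th smallest
of the other $K-2$. Thus $\E\{N(N-1)\ind(N\geq4)\}\leq(2C_fK\Delta)^2$. As $N$ is
even, $N^2\leq2N+N(N-1)\ind(N\geq4)$.

(ii) Choose $b_*\in\mathcal B_K$ with $\norm{b_*-\beta_0}\leq CK^{-1/2}$, and let
$N_*$ be the count in (i) for $\kappa_0$, $\beta_0$ and $b_*$. Then
$\norm{N_*}_2\leq C\sqrt K$. On $\{A=1\}$, every interval $I$ of indices satisfies
\[
 \Bigl|\sum_{t\in I}\{w_t^{\kappa_0}(\beta_0)-\tau\}\Bigr|\leq2L\sqrt K+N_*+1.
\]
Suppose that $P_t$ is constant on $I$. The intercept is then constant on $I$, so
the sets $\{t\in I:w_t^{\kappa_0}(\beta_0)=1\}$ and $\{t\in I:u_t\leq0\}$ are
initial segments of the same ordering, and one contains the other. The size of
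their symmetric difference is the difference of their sizes, which on $\{A=1\}$ is
at most
\[
 2L\sqrt K+N_*+1+\Bigl|\sum_{t\in I}\psi(u_t)\Bigr|.
\]
This variable has $\norm\cdot_2$ norm at most $CL\sqrt K$, and at most $J+1$ such
intervals cover the window. Also, $w_t^{\kappa_j}$ and $w_t^{\kappa_0}$ differ for
at most $q\sqrt K$ indices. By \eqref{eq:S},
\[
 \Bigl\|A\Bigl\{S(\beta_0)-\frac1K\sum_tx_t\psi(u_t)\Bigr\}\Bigr\|_2\leq CJL/\sqrt K.
\]
Finally, $K^{-1}\sum_tx_t\psi(u_t)$ and $K^{-1}\sum_t\xi_t$ are averages of bounded,
centred, independent vectors, and so have norms of order $K^{-1/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:extra}}

Suppose first that $\mathcal T=\{e-H+1,\ldots,e\}$, where $e$ is the last period of
an era. Let $Q$ be the kernel of that era, $Q_+$ that of the next and $Q_0$ the
transition from $e$ to $e+1$.

\emph{Step 1: polynomial approximation.} Fix $j\in\{1,\ldots,K\}$ and consider
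dates
\[
 t_0\leq t_1\leq\cdots\leq t_j\leq e<t_{j+1}\leq\cdots\leq t_K\leq e+H,
\]
with no date beyond $e$ if $j=K$. Given the states up to $t_0$, the mean of
$\mu(\zeta_{t_1},\ldots,\zeta_{t_K})$ is an iterated integral of $\mu$ against $K$
kernels. The $l$th kernel is $Q^{t_l-t_{l-1}}$ for $l\leq j$,
$Q^{e-t_j}Q_0Q_+^{t_{j+1}-e-1}$ for $l=j+1$ and $Q_+^{t_l-t_{l-1}}$ for $l>j+1$.
The exponents sum to at most $2H$. Expand every power of $Q$ as
\[
 Q^h=\sum_{r\geq0}\binom hr(Q-I)^r,
\]
and likewise for $Q_+$. Call the total number of factors $Q-I$ and $Q_+-I$ in a
term its order. A term of order $r$ is a coefficient that does not depend on
$t_1,\ldots,t_K$, multiplied by a polynomial of degree at most $r$ in these dates.
The signed measures $(Q-I)(\sigma,\cdot)$ and $(Q_+-I)(\sigma,\cdot)$ have total
absolute mass at most $2/\ell$. By Vandermonde's identity, the terms of order $r$
therefore sum in absolute value to at most
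\[
 \binom{2H}r(2/\ell)^r\leq(4H/\ell)^r/r!.
\]
Discarding the orders $r\geq k-1$ causes an error of at most
$\epsilon=3(4H/\ell)^{k-1}$. Now put $t_l=t+(l-1)g$. We obtain a polynomial
$\mathsf p_j(t,g)$ of total degree at most $k-2$ that is within $\epsilon$ of
$\E\{\mu_t(g)\mid\zeta_1,\ldots,\zeta_{t_0}\}$ whenever $t\in\mathcal T$,
$0\leq g\leq k^2m$ and exactly $j$ of the dates $t_l$ are at most $e$.

\emph{Step 2: summation over the block.} For $j<K$, exactly $j$ dates are at most
$e$ when $e-jg<t\leq e-(j-1)g$. For $j=K$, the range is $e-H<t\leq e-(K-1)g$.
These ranges partition $\mathcal T$ for every $0\leq g\leq k^2m$; at $g=0$ all but
the last are empty. Choose polynomials $\mathsf P_j$ of total degree at most $k-1$
with $\mathsf P_j(t,g)-\mathsf P_j(t-1,g)=\mathsf p_j(t,g)$. The sum of
$\mathsf p_j$ over the $j$th range is the difference of $\mathsf P_j$ at two
endpoints that are affine in $g$, also when the range is empty. Hence
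$\sum_{t\in\mathcal T}\E\{\mu_t(g)\mid\zeta_1,\ldots,\zeta_{t_0}\}$ is within
$|\mathcal T|\epsilon$ of a single polynomial in $g$ of degree at most $k-1$, for
all integers $0\leq g\leq k^2m$. By \eqref{eq:pi}, the quantity in the proposition
is at most $(1+2\sqrt k)|\mathcal T|\epsilon$.

If $\mathcal T=\{t_0\}$ is a block of the other kind, every window that starts at
$t_0$ stays within one era. Step~1 with $j=K$ and \eqref{eq:pi} give the same
bound. \qed

\subsection{Coupling}

In the rest of this appendix and in the next,
Assumptions~\ref{ass:sampling}--\ref{ass:growth} hold. For each $(i,t)$, form
$\wt{\mathcal F}_{it}$ from $\mathcal F_{it}$ by replacing the innovations dated
$t-m$ and earlier by copies drawn independently for each $(i,t)$. Put
$\wt W_{it}=\mathcal W_{it}(\zeta_{it},\wt{\mathcal F}_{it})$, and mark with a tilde
the quantities computed from these observations. Given the states, $\wt W_{it}$ has
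law $P_{it}$, and sets of observations at least $m$ periods apart are independent.

Write $\Cr_i=\Cr_i^+-\Cr_i^-$ by separating the terms
$\pi_ac_jA_{ita}\M_{\kappa_j}$ according to the sign of $\pi_ac_j$, and split
$\Psi_i$ in the same way. Each $\Cr_i^\pm$ is convex with subgradient
$-\Psi_i^\pm$, and $\sum_{a,j}|\pi_ac_j|\leq C\sqrt k$.

Let $\theta=(nT)^{-p-4}$. Markov's inequality gives
$\Prb(\norm{W_{it}-\wt W_{it}}>\theta)\leq\Theta(m)/\theta\leq\theta$. For fixed
$b$ and $|t-t'|\geq m$, the coupled residuals of periods $t$ and $t'$ are within
$C\theta$ of each other with probability $O(\theta)$, by the density bound. Take a
union over individuals, periods and $b\in\mathcal B_K$. Outside an event of
probability $O(nT^{2+p/2}\theta)=o(1)$, all observations move by at most $\theta$,
and no rank that enters a screen changes. Each $\M_\kappa$ is 1-Lipschitz in the
residuals for the maximum norm. Hence, for every fixed $R$, with probability
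tending to one,
\begin{equation}\label{eq:couple}
 \max_i\sup_{\norm d\leq R}|\Cr_i^\pm(b)-\wt\Cr_i^\pm(b)|\leq C_R\sqrt k\,\theta.
\end{equation}

The signs of $u_{it}$ and $\wt u_{it}$ differ with probability $O(\theta)$, so
$\E\norm{U_i-\wt U_i}^2\leq CT^2\theta$. Both sums are centred and independent
across $i$. Therefore
\begin{equation}\label{eq:coupleU}
 \Bigl\|(nT)^{-1/2}\sum_i(U_i-\wt U_i)\Bigr\|_2\to0,\qquad
 \frac1{nT}\sum_i\Var(\wt U_i)=\Lambda_n+o(1).
\end{equation}
Split $\wt U_i$ by the residue of $t$ modulo $m$. Given the states, each of the $m$
parts is a sum of at most $2T/m$ bounded, centred, independent vectors. Minkowski's
inequality gives
\begin{equation}\label{eq:fourth}
 \E\norm{\wt U_i}^4\leq C(mT)^2.
\end{equation}

\subsection{The Extrapolated Score}

Put $\epsilon_{nT}=K^{-(s+1)/2}+(nT)^{-1}$, which is $o((nT)^{-1/2})$.

\begin{lemma}[Mean and linearisation]\label{lem:score}
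Uniformly in $i$:
\begin{enumerate}[label=(\roman*)]
\item $\E\wt\Psi_i(b)-T^{-1}\sum_{t\leq T-H}\E S^{P_{it}}(b)$ is $O(K^{-1/2})$
uniformly in $b$, and $O(\epsilon_{nT})$ uniformly in $\norm d\leq\delta_1$;
\item $T\,\E\norm{\wt\Psi_i(\beta_0)-\wt U_i/T}^2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $i$. Let $\mathcal G_t$ be generated by the states up to period $t$
and by the $\wt{\mathcal F}_{t'}$ with $t'\leq t-m$.

(i) Let $\mu(\sigma_1,\ldots,\sigma_K)$ be the mean of $AS(b)$ under
$P^{\sigma_1}\otimes\cdots\otimes P^{\sigma_K}$, so that $\norm\mu\leq C$. For
$t\geq t_0$, the coupling and the independence of states and innovations give
\[
 \E\{\wt A_{ta}\wt S_{ta}(b)\mid\mathcal G_{t_0}\}
 =\E\{\mu_t(a^2m)\mid\zeta_1,\ldots,\zeta_{t_0}\}.
\]
Since $H/\ell\to0$ and $k-1\geq L$, we have
$\sqrt k(4H/\ell)^{k-1}\leq(nT)^{-1}$ eventually. Applying
Proposition~\ref{prop:extra} to each coordinate gives, for every block,
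\begin{equation}\label{eq:block}
 \Bigl\|\E\Bigl[\sum_{t\in\mathcal T}\Bigl\{\sum_a\pi_a\wt A_{ta}\wt S_{ta}(b)
 -\mu_t(0)\Bigr\}\Bigm|\mathcal G_{t_0}\Bigr]\Bigr\|\leq\frac{C|\mathcal T|}{nT}.
\end{equation}
Here $\mu_t(0)$ is the mean of $AS(b)$ for an i.i.d.\ window with law $P_t$. By
Lemma~\ref{lem:clean}(ii) and (v), it differs from $S^{P_t}(b)$ by $O(K^{-1/2})$,
and by $O(\epsilon_{nT})$ if $\norm d\leq\delta_1$. Summing over the blocks proves
(i).

(ii) Put
\[
 Y_t=\sum_a\pi_a\Bigl\{\wt A_{ta}\wt S_{ta}(\beta_0)
 -\frac1K\sum_{j=0}^{K-1}\wt\xi_{t+ja^2m}\Bigr\}.
\]
Because $\sum_a\pi_a=1$,
\[
 T\wt\Psi(\beta_0)-\wt U=\sum_{t\leq T-H}Y_t+\sum_{t\leq T}\omega_t\wt\xi_t,
\]
with non-random $|\omega_t|\leq3\sqrt k$ that vanish for $H<t\leq T-H$. The last sum
has second moment $O(kmH)$.

Let $J_t$ be the number of changes of state between periods $t$ and $t+H$. Each
change within an era has conditional probability at most $1/\ell$, so the number of
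such changes has second moment at most $H/\ell+(H/\ell)^2$. At most one era boundary
is crossed, and this happens for at most $HT/\ell$ values of $t$. Thus
$\sum_t\E J_t^2\leq CTH/\ell$. Condition on the states, and use
Lemma~\ref{lem:clean}(iv) and (v) if $J_t=0$ and Lemma~\ref{lem:dirty}(ii)
otherwise. This gives
\[
 \sum_t\E\norm{Y_t}^2\leq CkT\Bigl(K^{-3/2}+\frac{L^2H}{\ell K}\Bigr).
\]

For a block with first period $t_0$ and last period $t_1$, let
$Y_{\mathcal T}=\sum_{t\in\mathcal T}Y_t$ and
$Y^\circ_{\mathcal T}=Y_{\mathcal T}-\E(Y_{\mathcal T}\mid\mathcal G_{t_0})$. We have
$S^P(\beta_0)=0$ and $\E(\wt\xi_t\mid\mathcal G_{t_0})=0$ for $t\geq t_0$. Hence
\eqref{eq:block} gives
$\norm{\E(Y_{\mathcal T}\mid\mathcal G_{t_0})}\leq C|\mathcal T|\epsilon_{nT}$.

A window that starts at $t$ ends by period $t+H-m$, so $Y^\circ_{\mathcal T}$ is
$\mathcal G_{t_1+H}$-measurable. It is therefore uncorrelated with
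$Y^\circ_{\mathcal T'}$ for every block $\mathcal T'$ that starts at $t_1+H$ or
later. For all remaining pairs of blocks, any two periods are within $3H$ of each
other. Since $\norm{Y^\circ_{\mathcal T}}_2\leq\sum_{t\in\mathcal T}\norm{Y_t}_2$,
\[
 \E\Bigl\|\sum_{\mathcal T}Y^\circ_{\mathcal T}\Bigr\|^2
 \leq\sum_{|t-t'|\leq3H}\norm{Y_t}_2\norm{Y_{t'}}_2\leq7H\sum_t\E\norm{Y_t}^2.
\]
With $H=k^2mK$, the quantity in (ii) is thus at most
\[
 C\Bigl(T\epsilon_{nT}^2+\frac{k^3m}{\sqrt K}+\frac{k^5L^2m^2K}\ell
 +\frac{k^3m^2K}T\Bigr),
\]
which tends to zero by Assumption~\ref{ass:growth} and $\ell\leq T$.
\end{proof}

\subsection{Approximation of the Criterion}

Put $\overline\M=(nT)^{-1}\sum_i\sum_{t\leq T-H}\E\M^{P_{it}}$ and
$\overline\xi=(nT)^{-1}\sum_iU_i$. By Lemma~\ref{lem:clean}(iii), $\overline\M$ is
convex and
\begin{equation}\label{eq:pop}
 |\overline\M(b)-\tfrac12d'\Gamma_nd|\leq C\norm d^2(\norm d+H/T)
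 \qquad\text{for }\norm d\leq\delta_1.
\end{equation}
Hence $\overline\M(b)\geq c\norm d^2$ on a fixed ball around $\beta_0$. By
convexity, the same bound holds on $\mathcal B$ with a smaller $c$. Since $\Cr$ is
not convex, a local approximation would not locate its minimiser. The next lemma
instead applies a quantitative form of the convexity lemma of \citet{Pollard91} to
each convex part, at every scale.

\begin{lemma}[Approximation at all scales]\label{lem:quad}
For every fixed $R$,
\[
 \sup_{\norm d\leq R}
 \frac{|\Cr(b)-\Cr(\beta_0)-\overline\M(b)+d'\overline\xi|}{\norm d^2+(nT)^{-1}}
 \longrightarrow_p0.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:couple} and \eqref{eq:coupleU}, we may work with the coupled panel.

\emph{Step 1: increments.} Given the states, Lemma~\ref{lem:dirty}(i) applies to
every window, $\norm{S_\kappa(b)-S_\kappa(\bar b)}\leq MN/K$, and windows whose
starting periods differ by at least $H$ are independent. For fixed $a$ and $j$, the
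average over $t$ of the increments of the screened score from $\beta_0$ to $b$ thus
has conditional mean $O(\norm d)$ and conditional variance
$O\{(H/T)(\norm d/K+\norm d^2)\}$. Summing over $a$ and $j$ gives
\begin{equation}\label{eq:incr}
 \E\norm{\wt\Psi_i^\pm(b)-\wt\Psi_i^\pm(\beta_0)}^2
 \leq Ck\Bigl(\norm d^2+\frac{k^2m\norm d}T\Bigr).
\end{equation}
The bound on $\E N$ also shows that $\E\wt\Psi_i^\pm$ is Lipschitz with constant
$C\sqrt k$. Define the convex functions
$D_i^\pm(d)=\wt\Cr_i^\pm(b)-\wt\Cr_i^\pm(\beta_0)+d'\wt\Psi_i^\pm(\beta_0)$. The
subgradient inequalities give
\begin{equation}\label{eq:D}
 0\leq D_i^\pm(d)\leq\norm d\,\norm{\wt\Psi_i^\pm(b)-\wt\Psi_i^\pm(\beta_0)}.
\end{equation}

\emph{Step 2: uniformity.} Fix a sign and let
$\Xi=n^{-1}\sum_i(D_i^\pm-\E D_i^\pm)$. The gradient of $\E D_i^\pm$ is
$C\sqrt k$-Lipschitz, so $\Xi(d)+C\sqrt k\norm{d-d_0}^2$ is convex for every $d_0$.
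For $r>0$, let $\Xi_r$ be the maximum of $|\Xi|$ over the grid of mesh $r/k$ in
$[-2r,2r]^p$. Convexity on each cell gives $\Xi\leq\Xi_r+Ck^{-3/2}r^2$ on this cube.
For $d\in[-r,r]^p$ with nearest grid point $v$, it also gives
$\Xi(d)\geq2\Xi(v)-\Xi(2v-d)-Ck^{-3/2}r^2$. Hence
\[
 \sup_{[-r,r]^p}|\Xi|\leq3\Xi_r+Ck^{-3/2}r^2.
\]
By \eqref{eq:incr}, \eqref{eq:D}, independence across individuals and Chebyshev's
inequality, for $\varepsilon>0$,
\[
 \Prb(\Xi_r>\varepsilon r^2)\leq C\varepsilon^{-2}k^{p+1}
 \Bigl(\frac1n+\frac{k^2m}{nTr}\Bigr).
\]
Summing over the $O(L)$ radii $r=2^j(nT)^{-1/2}\leq2R$, $j\geq0$, gives
$O[k^{p+1}\{L/n+k^2m(nT)^{-1/2}\}]$. This tends to zero, because $k=O(\log n)$ and
$m^2=o(T)$. Thus $\Xi(d)=o_p(1)\{\norm d^2+(nT)^{-1}\}$ uniformly in
$\norm d\leq R$.

\emph{Step 3: conclusion.} With $\Xi^+$ and $\Xi^-$ the two versions of $\Xi$,
\[
 \wt\Cr(b)-\wt\Cr(\beta_0)=\E\{\wt\Cr(b)-\wt\Cr(\beta_0)\}
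 -\frac{d'}n\sum_i\{\wt\Psi_i(\beta_0)-\E\wt\Psi_i(\beta_0)\}+\Xi^+(d)-\Xi^-(d).
\]
Integrating Lemma~\ref{lem:score}(i) along the segment shows that the first term is
$\overline\M(b)+O(\epsilon_{nT}\norm d)$ if $\norm d\leq\delta_1$, and
$\overline\M(b)+O(K^{-1/2})$ if $\delta_1<\norm d\leq R$. By
Lemma~\ref{lem:score}(ii) and independence across individuals, the second term is
$-d'\{(nT)^{-1}\sum_i\wt U_i+o_p((nT)^{-1/2})\}$. All these errors are
$o_p(1)\{\norm d^2+(nT)^{-1}\}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:scale}}

Let $\wh d=\wh\beta-\beta_0$. Assumption~\ref{ass:nondeg} gives
$\overline\xi=O_p((nT)^{-1/2})$. From $\Cr(\wh\beta)\leq\Cr(\beta_0)$ and
Lemma~\ref{lem:quad},
\[
 c\norm{\wh d}^2\leq\norm{\wh d}\,\norm{\overline\xi}
 +o_p(1)\{\norm{\wh d}^2+(nT)^{-1}\},
\]
so that $\wh d=O_p((nT)^{-1/2})$. Put $d_*=\Gamma_n^{-1}\overline\xi$. With
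probability tending to one, $\beta_0+d_*\in\mathcal B$. Then Lemma~\ref{lem:quad} and
\eqref{eq:pop} give
\[
 0\geq\Cr(\wh\beta)-\Cr(\beta_0+d_*)
 =\tfrac12(\wh d-d_*)'\Gamma_n(\wh d-d_*)+o_p((nT)^{-1}),
\]
which proves \eqref{eq:expansion}.

By \eqref{eq:fourth}, $\sum_i\E\norm{(nT)^{-1/2}\wt U_i}^4\leq Cm^2/n\to0$. Every
subsequence has a further subsequence along which $\Gamma_n$ and $\Lambda_n$
converge to positive definite limits. Along it, Lyapunov's theorem,
\eqref{eq:coupleU} and \eqref{eq:expansion} give a normal limit with covariance
$\lim\Omega_n$. The convergence of the distribution functions is uniform, because
the limit is continuous. This proves the theorem.

For the corollary, $C\varrho^{L^2}\leq e^{-(2p+8)L}$ eventually, and
$nT/K^{s+1}\leq L^{-s-1}$. Moreover, $m^2L^7=O(L^{11})=o(K)$ and
$m^2L^7K/\ell=O(1/L)$. \qed

\section{Proof for Section~\ref{sec:inference}}

\emph{The matrix $\wh\Gamma_n$.} The four evaluation points are within $O_p(h)$ of
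$\beta_0$. By Lemma~\ref{lem:quad} and \eqref{eq:pop}, at these points
$\Cr(b)-\Cr(\beta_0)=\frac12d'\Gamma_nd-d'\overline\xi+o_p(h^2)$. The second
difference removes the linear term and is exact for the quadratic one. Hence
$\wh\Gamma_n-\Gamma_n\to_p0$.

\emph{The matrix $\wh\Lambda_n$.} By \eqref{eq:coupleU}, \eqref{eq:fourth} and
$m^2/n\to0$, we have $(nT)^{-1}\sum_i\wt U_i\wt U_i'-\Lambda_n\to_p0$. In view of
Lemma~\ref{lem:score}(ii) and the Cauchy--Schwarz inequality, it suffices to show,
for each sign, that
\begin{equation}\label{eq:need}
 \frac Tn\sum_i\norm{\Psi_i^\pm(\wh\beta)-\wt\Psi_i^\pm(\beta_0)}^2\longrightarrow_p0.
\end{equation}
Let $r=R(nT)^{-1/2}$, and work on the event that $\norm{\wh d}\leq r$ and
\eqref{eq:couple} holds. Its probability is eventually as close to one as desired if
$R$ is large. The convex function
$d\mapsto\Cr_i^\pm(b)-\Cr_i^\pm(\beta_0)+d'\wt\Psi_i^\pm(\beta_0)$ has the
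subgradient $\wt\Psi_i^\pm(\beta_0)-\Psi_i^\pm(\wh\beta)$ at $\wh d$. A step of
length $r$ in the direction of this subgradient shows that its norm is at most $2/r$
times the largest absolute value of the function on $[-2r,2r]^p$. By
\eqref{eq:couple}, the function is within $C_R\sqrt k\theta$ of $D_i^\pm$, which is
non-negative and attains its maximum over the cube at a vertex. Thus \eqref{eq:D}
gives
\[
 \norm{\Psi_i^\pm(\wh\beta)-\wt\Psi_i^\pm(\beta_0)}
 \leq C\max_v\norm{\wt\Psi_i^\pm(\beta_0+v)-\wt\Psi_i^\pm(\beta_0)}+C_R\sqrt k\theta/r,
\]
where $v$ ranges over the $2^p$ vertices. By \eqref{eq:incr}, $T$ times the second
moment of the right-hand side is
$O\{k/n+k^3m(nT)^{-1/2}+knT^2\theta^2\}=o(1)$. This proves \eqref{eq:need}. The
coverage statement follows from Slutsky's theorem along the subsequences used in the
proof of Theorem~\ref{thm:main}. \qed

\section{Proofs for Section~\ref{sec:limits}}

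The first two proofs use Le Cam's method \citep[Chapter~2]{Tsybakov09}. As in lower
bounds for deconvolution \citep{Fan91}, the first exploits the fact that Gaussian
noise hides high frequencies.

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: the models.} Put $\omega=(12\ell L^2)^{1/2}$, so that
$\delta=\omega^{-s-1}$, and let $\varpi(v)=v+\delta\cos(\omega v)$. The function
$\varpi(v)-v$ has bounded H\"older norm of order $s+1$, and
$1/2\leq\varpi'\leq3/2$ for large $\omega$. In state $\sigma\in\R$, draw
$x\sim\operatorname{Bernoulli}(1/2)$ and, independently,
$y^*\sim N(\sigma-q_\tau,1)$. Set $y=y^*$ if $x=0$ and $y=\varpi(y^*)$ if $x=1$.
The conditional $\tau$-quantile of $y$ is $\sigma+x\delta\cos(\omega\sigma)$. The
conditional densities have bounded H\"older norms of order $s$ and are bounded away
from zero at this quantile.

The law therefore belongs to $\mathcal P(\delta)$ on the lattice
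$\mathcal Z_+=(2\pi/\omega)\mathbb Z$, and to $\mathcal P(-\delta)$ on
$\mathcal Z_-=\mathcal Z_++\pi/\omega$. Let $\Pi_\pm$ put mass proportional to
$\phi(\sigma)$ on $\mathcal Z_\pm$. In model $\pm$, the first state is drawn from
$\Pi_\pm$, and in each later period the state is redrawn from $\Pi_\pm$ with
probability $1/\ell$. Assumptions~\ref{ass:sampling}--\ref{ass:nondeg} hold.

\emph{Step 2: total variation.} The dates of the redraws have the same law in both
models. Reveal them. They divide the panel into at most $nT$ conditionally
independent stretches. The probability that some stretch is longer than $2\ell L+1$
is at most $nT(1-1/\ell)^{2\ell L}\leq(nT)^{-1}$. Consider a stretch of length
$N\leq2\ell L+1$, so that $N+1\leq3\ell L$.

The map $\varpi$ is invertible and common to both models, so observing $(x,y)$ is
equivalent to observing $(x,y^*)$. The average of $y^*+q_\tau$ over the stretch is
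sufficient for $\sigma$ and has law $N(\sigma,1/N)$. Write $\phi_v$ for the centred
normal density with variance $v$. In model $\pm$, this average has density
\[
 z\mapsto\frac{\sum_{\sigma\in\mathcal Z_\pm}\phi(\sigma)\phi_{1/N}(z-\sigma)}
 {\sum_{\sigma\in\mathcal Z_\pm}\phi(\sigma)}
 =\phi_{1+1/N}(z)\,
 \frac{\sum_{\sigma\in\mathcal Z_\pm}\phi_{1/(N+1)}\{\sigma-Nz/(N+1)\}}
 {\sum_{\sigma\in\mathcal Z_\pm}\phi(\sigma)}.
\]
By Poisson summation, for every real $z$ and $v>0$,
\[
 \Bigl|\frac{2\pi}\omega\sum_{\sigma\in\mathcal Z_\pm}\phi_v(\sigma-z)-1\Bigr|
 \leq2\sum_{j\geq1}e^{-v\omega^2j^2/2}.
\]
For $v\geq1/(N+1)$ we have $v\omega^2/2\geq2L$. Both densities are therefore
$\phi_{1+1/N}(z)\{1+O((nT)^{-2})\}$, uniformly in $z$. Adding over the stretches
bounds the total variation distance between the two panels by $C/(nT)$.

\emph{Step 3: conclusion.} By considering its sign, any estimator errs by at least
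$\delta$ with probability at least $1/2-o(1)$ in one of the models. Finally,
$\sqrt{nT}\delta\to\infty$ if $\ell L^2=o\{(nT)^{1/(s+1)}\}$. \qed

\subsection{Proof of Proposition~\ref{prop:dates}}

Under $P_0$, let $x\sim\operatorname{Bernoulli}(1/2)$ and $y\sim N(-q_\tau,1)$ be
independent. Put $\varphi(x,y)=x\tanh(y+q_\tau)$, which has conditional mean zero
given $x$. For $|\nu|\leq1/2$, let $P_\nu$ have density $1+\nu\varphi$ with respect
to $P_0$. As $x$ is binary, $P_\nu\in\mathcal P(\beta_\nu)$, where $\beta_\nu$ is the
$\tau$-quantile of $y$ given $x=1$. We have $P_\nu(y\leq0\mid x=1)=\tau-c_\tau\nu$
for a constant $c_\tau>0$. Hence $c\nu\leq\beta_\nu\leq C\nu$ for $\nu\geq0$.

Take $\nu=c_*\min(T^{-1},n^{-1/4}T^{-1/2})$ with $c_*\leq1/2$ small. Under the null,
all observations are i.i.d.\ $P_0$ and the slope is zero. Under the alternative, draw
for each individual a period $t^*$ uniformly from $\{1,\ldots,T\}$ and a value $x^*$
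uniformly from $\{0,1\}$. The observation at $t^*$ has the law $P_{-(T-1)\nu}$
conditioned on $x=x^*$, and all others have law $P_\nu$. The conditioned law has a
constant regressor, so it belongs to $\mathcal P(\beta_\nu)$ for a suitable intercept.
The alternative is thus a mixture of models with slope $\beta_\nu$ and at most two
changes per individual. Assumption~\ref{ass:nondeg} holds, because at least half of the
observations have law $P_\nu$.

With $\varphi_t=\varphi(x_t,y_t)$, the likelihood ratio of one individual is
\[
 \frac1T\sum_{t^*=1}^T\{1-(T-1)\nu\varphi_{t^*}\}\prod_{t\neq t^*}(1+\nu\varphi_t)
 =\sum_{I\subseteq\{1,\ldots,T\}}(1-|I|)\nu^{|I|}\prod_{t\in I}\varphi_t.
\]
Under the null, the products on the right are orthogonal and bounded by one, and the
terms with $|I|=1$ vanish. The chi-squared divergence of one individual is therefore at
most
\[
 \sum_{r\geq2}(r-1)^2(T\nu^2)^r/r!\leq CT^2\nu^4\leq Cc_*^4/n.
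\]
That of the panel is at most $\exp(Cc_*^4)-1$, so the total variation distance is at
most $1/3$ for small $c_*$. Any estimator then errs by at least $\beta_\nu/2$ with
probability at least $1/3$, under the null or under some component of the mixture.
Finally, $\sqrt{nT}\nu=c_*\min\{(n/T)^{1/2},n^{1/4}\}$. \qed

\subsection{Proof of Theorem~\ref{thm:half}}

(i) As $\mathcal B$ is bounded, we may assume that $T$ is large. In this proof, let $k$
be the smallest positive integer with $(2\lambda)^k\leq T^{-(s+3)/2}$, so that
$k=O(\log T)$, and let $K=\lfloor T/k\rfloor$. Put $a_g=(-1)^{g+1}\binom kg$. Then
$\sum_{g=1}^ka_gQ^g=I-(I-Q)^k$, and $(I-Q)^k(\sigma,\cdot)$ has total absolute mass at
most $(2\lambda)^k$. Define
\[
 \Upsilon(b)=\sum_{g_1,\ldots,g_{K-1}=1}^ka_{g_1}\cdots a_{g_{K-1}}\,
 \E S(b;W_1,W_{1+g_1},\ldots,W_{1+g_1+\cdots+g_{K-1}}),
\]
where the window score is computed from the observations shown. All dates are at most
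$T$, so $\Upsilon$ is the same in the two models.

In either model, let $\mu(\sigma_1,\ldots,\sigma_K)$ be the mean of $S(b)$ under
$P^{\sigma_1}\otimes\cdots\otimes P^{\sigma_K}$. Then $\Upsilon(b)$ is the integral of
$\mu$ against the initial law and $K-1$ successive copies of the kernel $I-(I-Q)^k$.
Replacing all of these by $I$ changes it by at most
$C[\{1+(2\lambda)^k\}^{K-1}-1]\leq CT^{-(s+1)/2}$. By Lemma~\ref{lem:clean}(ii),
\[
 \Upsilon(b)=\E S^{P_{i1}}(b)+O(K^{-1/2}),
\]
with error $O(K^{-(s+1)/2})$ if $b$ is within $\delta_1$ of that model's slope.

Let the slopes be $\beta_0$ and $b$. The second model gives
$\Upsilon(b)=O(K^{-(s+1)/2})$. In the first, Lemma~\ref{lem:clean}(iii) and the
argument after \eqref{eq:pop} give
\[
 -d'\E S^{P_{i1}}(b)\geq\E\M^{P_{i1}}(b)\geq c\norm d^2.
\]
Hence $\norm d\leq CK^{-1/2}$, which is at most $\delta_1$ for large $T$. The sharper
error bound then applies and gives $\norm d\leq CK^{-(s+1)/2}$.

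(ii) Let $x\sim\operatorname{Bernoulli}(1/2)$ in every state, and let
$F(y)=\Phi(y+q_\tau)$. The first model has a single state, in which $y$ is independent
of $x$ with distribution function $F$. Its slope is zero. For the second, fix a small
$\nu>0$. For $x\in\{0,1\}$, let $l_x$ be the affine function with
\[
 l_x(\nu^2x-\nu)=\tau-F(\nu^2x-\nu),\qquad l_x(\nu^2x+\nu)=F(\nu^2x+\nu)-\tau.
\]
These two values are $O(\nu)$ and differ by $O(\nu^2)$, so both coefficients of $l_x$
are $O(\nu)$. Let $\chi$ be a smooth function that equals one on $[-1,1]$ and vanishes
outside $[-2,2]$. For small $\nu$,
\[
 F^\pm(y\mid x)=F(y)\pm\chi(y)l_x(y)
\]
are distribution functions with smooth positive densities. Their $\tau$-quantiles are
$\mp\nu+\nu^2x$, so both laws belong to $\mathcal P(\nu^2)$. Let the two states be
i.i.d.\ over time with equal probabilities, so that $Q(\sigma,\{\sigma\})=1/2$. Since
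$(F^++F^-)/2=F$, the observations are i.i.d.\ with the same law as in the first model,
whereas the slope is $\nu^2$. \qed

\end{document}
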